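\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tX}{\tilde{\mathcal{X}}}

\title{An exchange proof of the error bound for the\\ parallel tensor-train decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel tensor-train (TT) decomposition of Shi, Ruth, and Townsend approximates each unfolding of a tensor separately, by a matrix product whose left factor has orthonormal columns, and builds the TT cores from these factors. Their main error bound says that the squared Frobenius error of the train is at most the sum of the squared errors of the unfoldings. In this paper, we prove this by exchanging rows between the separate approximations. An exchange leaves the total squared error unchanged, and after the last exchange one of the approximations is the train. The proof needs no lemma, and its only inequality is that a sum of nonnegative terms is at least its first term. It allows arbitrary right factors, and it also gives an exact formula for the error and a bound for the two-sided construction.
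\end{abstract}

\section{Introduction}\label{sec:intro}
Data that depend on many variables are naturally stored in a tensor $\cX\in\C^{n_1\times\cdots\times n_d}$, whose number of entries quickly becomes unmanageable as $d$ grows. The tensor-train (TT) format~\cite{oseledets} replaces $\cX$ by $d$ arrays of order three, called TT cores. Given a tolerance $0<\epsilon<1$, the task is to find cores that represent a tensor $\tX$ with
\begin{equation}\label{eq:goal}
\|\cX-\tX\|_F\le\epsilon\|\cX\|_F,
\end{equation}
where $\|\cdot\|_F^2$ is the sum of the squared moduli of the entries.

The TTSVD algorithm~\cite{oseledets} finds the cores one after another, each from a singular value decomposition (SVD) that depends on the earlier ones. Shi, Ruth, and Townsend~\cite{srt} remove this dependence. They approximate the $d-1$ unfoldings of $\cX$ independently as $X_j\approx U_jV_j^*$, where $U_j$ has orthonormal (ON) columns, and form each interior core from two consecutive bases. They show that the column spaces of consecutive unfoldings are nested~\cite[Thm.~3.1]{srt}, and that \eqref{eq:goal} holds if each unfolding is approximated to within $\epsilon\|\cX\|_F/\sqrt{d-1}$~\cite[Thm.~3.2]{srt}. The second result is the main accuracy guarantee of that paper, and the analysis of its sketching algorithms rests on it.

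Bounds of this kind have a long history. They are known for matrix product states~\cite{vc} and for the hierarchical SVD~\cite{grasedyck,hackbusch}, where Grasedyck also computes all the bases from the original tensor. The shortest earlier proof that we know has three steps. First, one writes $\tX=P_1\cdots P_{d-1}\cX$, where $P_j$ is the orthogonal projector that multiplies the $j$th unfolding by $U_jU_j^*$. Second, one proves the inequality~\cite{grasedyck,hackbusch}
\begin{equation}\label{eq:classical}
\|\cX-P_1\cdots P_{d-1}\cX\|_F^2\le\sum_{j=1}^{d-1}\|\cX-P_j\cX\|_F^2
\end{equation}
by induction, splitting the error into orthogonal parts and bounding one of them by $\|P_j\|_2\le1$. Third, one bounds $\|\cX-P_j\cX\|_F$ by $\|X_j-U_jV_j^*\|_F$, using the optimality of orthogonal projection. This is the route taken in~\cite{srt}. A recent analysis of a variant with oblique projections~\cite{hqs} also carries the error from one unfolding to the next, at the price of amplification factors.

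In this paper, we replace the propagation of errors by a conserved quantity. We keep all $d-1$ approximations and let neighbors exchange rows, in a basis that extends $U_j$. This only moves entries between two error matrices, so the total squared error stays fixed. We obtain the following results.
\begin{itemize}
\item \textbf{The error bound}: Theorem~\ref{thm:main} contains \cite[Thm.~3.2]{srt} as stated. Its proof uses only the definition of the cores and the unitary invariance of the Frobenius norm.
\item \textbf{Nested column spaces}: Theorem~\ref{thm:nested} gives a two-line proof of \cite[Thm.~3.1]{srt} for exact factorizations whose right factors have full column rank. That rank condition is not stated in~\cite{srt}, and we show that the result is false without it. The error bound needs no such condition.
\item \textbf{Two-sided trains}: Corollary~\ref{cor:two} gives the same bound when ON column bases are used on the left of the train and ON row bases on the right.
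\item \textbf{Exact error}: The conserved quantity yields a formula for the error, and an example shows that $\sqrt{d-1}$ cannot be decreased under the hypotheses of Theorem~\ref{thm:main}.
\end{itemize}
Our contribution is the argument rather than the bound. The geometry of a single exchange is also classical, being the ``British flag theorem'' for rectangles (see section~\ref{sec:exact}). We have not seen it used to analyze a TT decomposition.

Section~\ref{sec:background} fixes the notation. In section~\ref{sec:parallel}, we prove the two theorems and treat the two-sided construction. Finally, section~\ref{sec:exact} contains the error formula and the example.

\section{Tensor notation and the TT format}\label{sec:background}
In this section, we set up the indexing for unfoldings and trains. As in~\cite{srt}, tensors are calligraphic, a colon stands for all values of an index, and multi-indices are in column-major order. We assume that $d\ge2$.

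\subsection{Tensor notation}
Let $N_k=n_1\cdots n_k$ and $M_k=n_{k+1}\cdots n_d$. The $k$th unfolding of $\cX$ is the matrix $X_k\in\C^{N_k\times M_k}$ with row index $(i_1,\dots,i_k)$ and column index $(i_{k+1},\dots,i_d)$. Any one unfolding determines the tensor and has the same Frobenius norm. We write $(Y_j)_k$ for the $k$th unfolding of a tensor $\cY_j$.

If $A$ has $N_{k+1}$ rows, then $A^{(i)}$ denotes its $i$th block of $N_k$ consecutive rows, i.e., the rows with $i_{k+1}=i$. Consecutive unfoldings of any tensor are related by
\begin{equation}\label{eq:unfold}
X_k(:,(i,\beta))=X_{k+1}^{(i)}(:,\beta),\qquad \beta=(i_{k+2},\dots,i_d),
\end{equation}
since both sides list the entries of $\cX$ whose last $d-k$ indices are $(i,\beta)$.

\subsection{Tensor-train format}
TT cores $\cG_k\in\C^{r_{k-1}\times n_k\times r_k}$, with $r_0=r_d=1$, represent the tensor
\[
\tX_{i_1,\dots,i_d}=\cG_1(:,i_1,:)\,\cG_2(:,i_2,:)\cdots\cG_d(:,i_d,:).
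\]
We regard $\cG_1$ and $\cG_d$ as matrices. The $k$th \emph{tail} of the train is the matrix $T_k\in\C^{r_k\times M_k}$ whose columns are the products of the last $d-k$ factors. That is,
\begin{equation}\label{eq:tail}
T_{d-1}=\cG_d,\qquad T_k(:,(i,\beta))=\cG_{k+1}(:,i,:)\,T_{k+1}(:,\beta),\qquad \tilde X_1=\cG_1T_1 .
\end{equation}

\section{Parallel TT approximations from the unfoldings}\label{sec:parallel}
In this section, we are given matrices $U_j\in\C^{N_j\times r_j}$ and $V_j\in\C^{M_j\times r_j}$ for $1\le j\le d-1$, and we think of $U_jV_j^*$ as an approximation of $X_j$. It does not matter how they were computed. We first use column bases throughout, and then combine column and row bases.

\subsection{Parallel TT decomposition by exchanging rows}
The cores of~\cite[eq.~(3.1)]{srt}, written one slice at a time, are
\begin{equation}\label{eq:cores}
\cG_1=U_1,\qquad \cG_{k+1}(:,i,:)=U_k^*U_{k+1}^{(i)}\quad(1\le k\le d-2),\qquad \cG_d=V_{d-1}^*.
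\end{equation}
We start with exact factorizations, which explain this choice.

\begin{theorem}\label{thm:nested}
Let $1\le k\le d-2$, and suppose that $X_k=U_kV_k^*$ and $X_{k+1}=U_{k+1}V_{k+1}^*$, where $U_k$ has ON columns and $V_{k+1}$ has full column rank. Then $U_{k+1}^{(i)}=U_k\,\cG_{k+1}(:,i,:)$ for all $i$. Equivalently,
\[
{\rm reshape}(U_{k+1},N_k,n_{k+1}r_{k+1})=U_kW_k,\qquad W_k={\rm reshape}(\cG_{k+1},r_k,n_{k+1}r_{k+1}).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:unfold}, the columns of $U_{k+1}^{(i)}V_{k+1}^*$ are columns of $X_k$, so $U_{k+1}^{(i)}V_{k+1}^*=U_kU_k^*U_{k+1}^{(i)}V_{k+1}^*$. Now multiply by a right inverse of $V_{k+1}^*$.
\end{proof}

When $U_{k+1}$ has ON columns, the condition on $V_{k+1}$ says that $r_{k+1}={\rm rank}(X_{k+1})$. It cannot be dropped. Let $\cX\in\C^{2\times2\times2}$ have $\cX_{1,1,1}=1$ as its only nonzero entry, and take $U_1=e_1$, $V_1=e_1$, $U_2=[e_1\ e_2]$, and $V_2=[e_1\ 0]$, with coordinate vectors of the appropriate lengths. The hypotheses listed in~\cite[Thm.~3.1]{srt} hold, but $U_2^{(1)}$ is the $2\times2$ identity matrix, which is not of the form $U_1W$.

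We now turn to the error bound, which does not rely on Theorem~\ref{thm:nested}.

\begin{theorem}\label{thm:main}
Let $\cX\in\C^{n_1\times\cdots\times n_d}$, and suppose that $U_1,\dots,U_{d-2}$ have ON columns. Then the tensor $\tX$ with TT cores \eqref{eq:cores} satisfies
\begin{equation}\label{eq:main}
\|\cX-\tX\|_F^2\le\sum_{j=1}^{d-1}\|X_j-U_jV_j^*\|_F^2 .
\end{equation}
In particular, if $\|X_j-U_jV_j^*\|_F\le\epsilon\|\cX\|_F/\sqrt{d-1}$ for all $j$, then $\|\cX-\tX\|_F\le\epsilon\|\cX\|_F$.
\end{theorem}
\begin{proof}
Let $\cY_j$ be the tensor whose $j$th unfolding is $U_jV_j^*$, so that the right-hand side of \eqref{eq:main} is $S=\sum_j\|\cX-\cY_j\|_F^2$. For $k=d-2,\dots,1$ in turn, complete $U_k$ to a unitary matrix $Q_k=[U_k\ \,U_k^\perp]$, and update $\cY_k$ and $\cY_{k+1}$ by exchanging the first $r_k$ rows of $Q_k^*(Y_k)_k$ and $Q_k^*(Y_{k+1})_k$. This exchanges the same rows of the error matrices $Q_k^*(X_k-(Y_k)_k)$ and $Q_k^*(X_k-(Y_{k+1})_k)$, so $S$ does not change.

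Suppose that $(Y_{k+1})_{k+1}=U_{k+1}T_{k+1}$ before step $k$, as is the case for $k=d-2$. The first $r_k$ rows of $Q_k^*(Y_{k+1})_k$ then form $T_k$, because by \eqref{eq:unfold}, \eqref{eq:cores}, and \eqref{eq:tail} their column $(i,\beta)$ is $U_k^*U_{k+1}^{(i)}T_{k+1}(:,\beta)=T_k(:,(i,\beta))$. As $\cY_k$ has not yet been changed, the exchange reads
\[
\begin{bmatrix}V_k^*\\0\end{bmatrix},\ \begin{bmatrix}T_k\\B\end{bmatrix}
\quad\longmapsto\quad
\begin{bmatrix}T_k\\0\end{bmatrix},\ \begin{bmatrix}V_k^*\\B\end{bmatrix}
\]
for some matrix $B$, and it leaves $(Y_k)_k=U_kT_k$. We therefore end with $(Y_1)_1=U_1T_1=\tilde X_1$, and $\|\cX-\tX\|_F^2$ is the first term of $S$.
\end{proof}

Compared with the three steps described in section~\ref{sec:intro}, only the bookkeeping of the first one remains. We need neither \eqref{eq:classical} nor the optimality of orthogonal projection, and nothing is estimated while we move along the train.

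The proof also treats the last core as it is given. The proof in~\cite{srt} takes $\cG_d=U_{d-1}^*X_{d-1}$, which equals $V_{d-1}^*$ for a truncated SVD but not for every factorization allowed by the statement. One can adapt the projector argument to the general case. Here no adaptation is needed, and $U_{d-1}$ does not even have to have ON columns. We use this freedom next.

\subsection{Two-sided TT decomposition}
The algorithm PSTT2 of~\cite{srt} saves memory by using row bases in the right half of the train. If $V$ has $M_{k-1}$ rows, let $V^{[i]}$ consist of the rows with $i_k=i$. For a fixed $1\le m\le d-1$, we keep $\cG_1,\dots,\cG_m$ and $\cG_d$ as in \eqref{eq:cores} and set
\begin{equation}\label{eq:right}
\cG_k(:,i,:)=\big(V_{k-1}^{[i]}\big)^*V_k,\qquad m<k<d .
\end{equation}

\begin{corollary}\label{cor:two}
Suppose that $U_1,\dots,U_{m-1}$ and $V_{m+1},\dots,V_{d-1}$ have ON columns. Then the tensor $\tX$ with these cores satisfies \eqref{eq:main}.
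\end{corollary}
\begin{proof}
Let $\delta_j=\|X_j-U_jV_j^*\|_F$, and let $\cZ$ be the tensor whose $m$th unfolding is $U_mT_m$, where $T_m$ is the tail of the new train. Merge modes $m+1,\dots,d$ of $\cX$ into one, and apply Theorem~\ref{thm:main} with $U_mT_m$ as the approximation of the last unfolding. The resulting train is $\tX$, so
\[
\|\cX-\tX\|_F^2\le\sum_{j<m}\delta_j^2+\|\cX-\cZ\|_F^2 .
\]
Next, merge modes $1,\dots,m$ of $\cX$ instead, reverse the order of the modes, and conjugate the entries. Up to the ordering of rows and columns, the new unfoldings are $X_{d-1}^*,\dots,X_m^*$, and we approximate them by $V_jU_j^*$. For these data, \eqref{eq:cores} gives the first core $V_{d-1}$, the slices $V_k^*V_{k-1}^{[i]}$ for $k=d-1,\dots,m+1$, and the last core $U_m^*$. These are the conjugate transposes of the factors of $\cZ$ in reverse order. Hence Theorem~\ref{thm:main} gives $\|\cX-\cZ\|_F^2\le\sum_{j\ge m}\delta_j^2$.
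\end{proof}

For example, suppose that $m\ge2$ and that $V_m$ also has ON columns. Take $V_j^*=U_j^*X_j$ for $j<m$ and $U_j=X_jV_j$ for $j\ge m$. The middle core then has slices $U_{m-1}^*X_m^{(i)}V_m$, as in PSTT2, and
\[
\|\cX-\tX\|_F^2\le\sum_{j<m}\|X_j-U_jU_j^*X_j\|_F^2+\sum_{j\ge m}\|X_j-X_jV_jV_j^*\|_F^2 .
\]
An accuracy guarantee for PSTT2 is asserted in~\cite{srt} without a separate proof, and this inequality supplies its deterministic part. Likewise, a one-pass method that only estimates $U_{d-1}^*X_{d-1}$ or $X_mV_m$ is covered by taking the estimate as $V_{d-1}^*$ or $U_m$. The size of the individual terms for random sketches is a question about matrices~\cite{hmt}, which we do not revisit.

\section{Exact error and an example}\label{sec:exact}
In this section, we return to the setting of Theorem~\ref{thm:main} and identify the terms of $S$ that were discarded. Let $\cY_k$ be the original tensor with $k$th unfolding $U_kV_k^*$, and let $\cZ_k$ be the tensor with $k$th unfolding $U_kT_k$. An exchange preserves the sum of the two tensors involved, so step $k$ of the proof is
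\[
(\cY_k,\ \cZ_{k+1})\longmapsto(\cZ_k,\ \cY_k+\cZ_{k+1}-\cZ_k).
\]
These two pairs are the two pairs of opposite corners of a rectangle. The British flag theorem is the statement that the squared distances from any point to either pair have the same sum, and this is the invariance of $S$. The second tensor produced in step $k$ is not changed again, so
\[
\|\cX-\tX\|_F^2=\sum_{j=1}^{d-1}\|X_j-U_jV_j^*\|_F^2-\sum_{k=1}^{d-2}\|\cX-\cY_k-\cZ_{k+1}+\cZ_k\|_F^2 .
\]
Thus, equality holds in \eqref{eq:main} exactly when every exchange leaves behind a copy of $\cX$.

This can happen for every $d$ and every $0<\epsilon<1$. Let $n_1=\dots=n_d=2$, and for $1\le j\le d-1$ let $p_j$ be the multi-index with $2$ in positions $j$ and $j+1$ and $1$ elsewhere. Let $\cX$ equal $1$ at $(1,\dots,1)$, $t>0$ at each $p_j$, and $0$ elsewhere. The only nonzero entry in row $(1,\dots,1,2)$ of $X_j$ is the one at $p_j$. Let $U_j$ be the identity matrix without the column that corresponds to this row, and let $V_j^*=U_j^*X_j$. Then $\|X_j-U_jV_j^*\|_F=t$. The tensor $\cZ_{d-1}$ is $\cX$ with the entry at $p_{d-1}$ set to zero, and passing from $\cZ_{k+1}$ to $\cZ_k$ sets the entry at $p_k$ to zero and changes nothing else. Therefore,
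\[
\|\cX-\tX\|_F^2=(d-1)t^2,\qquad \|\cX\|_F^2=1+(d-1)t^2 .
\]
Choosing $(d-1)t^2=\epsilon^2/(1-\epsilon^2)$ gives $t=\epsilon\|\cX\|_F/\sqrt{d-1}$ and equality in \eqref{eq:goal}. So the factor $\sqrt{d-1}$ is sharp for the factorizations allowed in Theorem~\ref{thm:main}. We make no claim about sharpness when they are required to be truncated SVDs.

\end{document}
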